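# Structure and Connectedness of Pareto Solutions of Polyhedral-Valued Vector Optimization Problems: Short Proofs of Theorems of He and Kong

Claude

*Autonomous unpublished manuscript*

We study a vector optimization problem (SVOP) with a set-valued objective between Banach spaces. The main theorem of He and Kong assumes a polyhedral feasible set, a pointed polyhedral ordering cone, and a cone-convex objective whose graph is a finite union of polyhedra. It concludes that the Pareto solution set and the Pareto optimal value set are pathwise connected. We prove it with an explicit retraction, which moves a point as far as possible against each generator of the cone in turn. The proof quotes only the Minkowski–Weyl theorem and uses neither scalarization nor the Arrow–Barankin–Blackwell theorem. We also give short proofs of the four structure theorems of He and Kong under their hypotheses.

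## 1. Introduction

Fix real Banach spaces $X$ and $Y$, a set $\Gamma\subset X$, a convex cone $C\subset Y$ containing $0$, and a multifunction $F:X\rightrightarrows Y$. Our subject is the problem

$$C-\min F(x)\quad\text{subject to }x\in\Gamma. \tag{SVOP}$$

Write $S$ and $V$ for its sets of Pareto solutions and Pareto optimal values, and $S_w$ and $V_w$ for their weak counterparts. For linear problems in Euclidean spaces, the ABB theorem of Arrow, Barankin, and Blackwell [1] says that these sets are pathwise connected finite unions of polyhedra. Extensions to piecewise linear and set-valued objectives were obtained by Zheng and Yang [2] and Zheng [3]. He and Kong [4] then proved the following results, in which a G-polyhedron is a polyhedron whose inequalities are allowed to be strict.

**Theorem HK 1** (see [4, Theorems 12, 13, 15, and 17]). *Let $\Gamma$ and $\mathrm{Gr}(F)$ be finite unions of G-polyhedra.*

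(i) *If $\Gamma$ is a G-polyhedron, $\mathrm{int}(C)\ne\emptyset$, and $F(\Gamma)+C$ is convex, then $S_w$ and $V_w$ are finite unions of G-polyhedra. Moreover, $V_w$ consists of the minimizers over $F(\Gamma)$ of finitely many positive functionals of norm one.*

(ii) *If $C$ is polyhedral and $\mathrm{int}(C)\ne\emptyset$, then $S_w$ and $V_w$ are finite unions of G-polyhedra.*

(iii) *If $C$ is pointed and polyhedral, then $S$ and $V$ are finite unions of G-polyhedra.*

(iv) *If, in (iii), $\Gamma$ and $\mathrm{Gr}(F)$ are finite unions of polyhedra and $F(\Gamma)+C$ is convex, then $S$ and $V$ are finite unions of polyhedra. Moreover, $V$ consists of the minimizers over $F(\Gamma)$ of finitely many strictly positive functionals.*

The next theorem is the one they call their main result.

**Theorem HK 2** (see [4, Theorem 20]). *If $\Gamma$ is a polyhedron, $C$ is pointed and polyhedral, $\mathrm{Gr}(F)$ is a finite union of polyhedra, and $F$ is $C$-convex, then $S$ and $V$ are pathwise connected.*

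The proof in [4] splits the space $Y$, convexifies the graph, and takes both a scalarization theorem and a connectedness lemma from [3]. The simplest earlier route that we know is that of Yang and Yen [5] and Luan [6, Theorem 1], written for single-valued objectives. It has three steps:

1. Show that $D=F(\Gamma)+C$ is a polyhedron.
2. Join the Pareto points of $D$ by polygonal paths, using the ABB theorem.
3. Lift these paths to $X$.

The difficulty is in the second step. Its proof in [7, Theorems 3.1 and 3.3] obtains strictly positive weights by separation. It then solves a linear program at each point of a segment of weights, shows that finitely many faces are optimal on closed subintervals covering that segment, and links those faces.

Our main aim is to replace all of the second step by one formula. Let $c_1,\dots,c_k$ be nonzero generators of $C$, suppose $V\neq\emptyset$, and put

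$$r_i(y)=y-\max\{t\ge0: y-tc_i\in D\}\,c_i,\qquad r=r_k\circ\cdots\circ r_1 .$$

Once a direction is blocked it stays blocked, so $r$ retracts $D$ onto $V$. The image of a segment under $r$ is the required polygonal path.

We keep the first and third steps from [5, 6]. Retractions onto efficient sets, and contractibility of these sets, were studied by Peleg [8], whose proof depends on [1], and by Luc [9]. The step length above is the ratio test of the simplex method, and Hieu [10, Proposition 11] uses a similar threshold for a reduction of dimension. Saturating one direction after another is the greedy procedure familiar from polymatroids [11]. Our contribution is to use that procedure as the retraction, a use we have not seen elsewhere.

Our second aim is a short proof of Theorem HK 1, given in Section 3. The proof of Theorem HK 2 needs only Sections 2 and 4.

## 2. Preliminaries

Write $y\le_C z$ if $z-y\in C$. The cone is *pointed* if $C\cap-C=\{0\}$. Let $C^+$ consist of the functionals in $Y^*$ that are nonnegative on $C$, and $C^{+1}$ of those that are positive on $C\setminus\{0\}$. For $B\subset Y$, let $L_{y^*}(B)$ be the set of minimizers of $y^*$ over $B$, and put

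$$\mathrm E(B,C):=\{y\in B:(y-C)\cap B=\{y\}\}.$$

Throughout,

$$M:=\mathrm{Gr}(F)\cap(\Gamma\times Y),\qquad A:=F(\Gamma),\qquad D:=A+C.$$

The Pareto, weak Pareto, and positively proper Pareto optimal value sets are

$$V:=\mathrm E(A,C),\qquad V_w:=\{y\in A:(y-\mathrm{int}(C))\cap A=\emptyset\},\qquad V_p:=\bigcup_{y^*\in C^{+1}}L_{y^*}(A).$$

The solution sets $S$, $S_w$, and $S_p$ consist of the $x\in\Gamma$ for which $F(x)$ meets $V$, $V_w$, and $V_p$, respectively. The map $F$ is *$C$-convex* if $\mathrm{epi}_C(F):=\{(x,y):y\in F(x)+C\}$ is convex.

A *polyhedron* is the solution set of finitely many inequalities $f\ge0$, with each $f$ continuous and affine. For a *G-polyhedron*, inequalities $f>0$ are also allowed. We place our polyhedrality hypotheses on $M$, which is a finite union of polyhedra (resp., G-polyhedra) whenever $\Gamma$ and $\mathrm{Gr}(F)$ are. Empty unions are allowed, and the empty set counts as pathwise connected.

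We use the Minkowski–Weyl theorem [12, Theorem 19.1]. It states that, in finite dimensions, the nonempty polyhedra are exactly the sets $\mathrm{co}\,P+\mathrm{cone}\,R$ with $P\ne\emptyset$ and $R$ finite sets. In particular, polyhedral cones are finitely generated. Here $\mathrm{cone}\,R$ is the set of nonnegative combinations of $R$, and $\mathrm{cone}\,\emptyset=\{0\}$.

The first lemma is classical Fourier–Motzkin elimination; compare [3, 13].

**Lemma 1.** *The projection of a polyhedron (resp., G-polyhedron) of $X\times Y$ onto either factor is a polyhedron (resp., G-polyhedron).*

*Proof.* By symmetry, consider the projection onto $Y$. The variable $x$ enters the inequalities only through a linear map $T:X\to\mathbb R^m$. Choosing a basis of $T(X)$, we may replace $x$ by finitely many real variables, which we eliminate one at a time.

An inequality involving such a variable $t$ reads $g\le t$ or $t\le h$, possibly strictly, with $g$ and $h$ continuous and affine in the other variables. These bounds have a common solution $t$ exactly when $g\le h$ for every pair of a lower and an upper bound, strictly if either bound is strict. Together with the inequalities not involving $t$, this is a finite system of the required kind. $\square$

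**Corollary 2.** *If $M$ and $B\subset Y$ are finite unions of polyhedra (resp., G-polyhedra), then so are $A$, $A+B$, and $\{x\in\Gamma:F(x)\cap B\ne\emptyset\}$.*

*Proof.* These sets are projections of $M$, of $\{(a,y):a\in A,\ y-a\in B\}$, and of $M\cap(X\times B)$, respectively. $\square$

In the rest of this section we assume the following.

> **(H)** $C$ is pointed and polyhedral, $M$ is a finite union of polyhedra, $D$ is convex, and $V\ne\emptyset$.

**Lemma 3.** *Under (H), $C$ is finitely generated, $D$ is a polyhedron, and $V=\mathrm E(D,C)$.*

*Proof.* The common kernel of the finitely many functionals defining $C$ lies in $C\cap-C=\{0\}$. Hence $Y$ is finite dimensional, and $C$ is finitely generated.

By Corollary 2, $D$ is a finite union of nonempty polyhedra $\mathrm{co}\,P_s+\mathrm{cone}\,R_s$. Thus it is closed as well as convex. For $y\in D$, $p\in P_s$, $d\in R_s$, and $t\ge0$, it follows that

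$$y+td=\lim_{\varepsilon\downarrow0}\big[(1-\varepsilon)y+\varepsilon\,(p+td/\varepsilon)\big]\in D.$$

Therefore $D=\mathrm{co}\bigcup_sP_s+\mathrm{cone}\bigcup_sR_s$, which is a polyhedron.

Every point of $D$ lies above a point of $A\subset D$, so $\mathrm E(D,C)\subset V$. Conversely, let $y\in V$ and $z\in D$ satisfy $z\le_Cy$, and choose $a\in A$ with $a\le_Cz$. Then $a=y$, and pointedness gives $z=y$. $\square$

We may therefore write

$$C=\mathrm{cone}\{c_1,\dots,c_k\},\qquad D=\{y:f_j(y)\ge0,\ j=1,\dots,m\},$$

where $c_i\ne0$ and $f_j(y)=\langle y_j^*,y\rangle-b_j$. Since $D+C=D\ne\emptyset$, we have

$$\alpha_{ij}:=\langle y_j^*,c_i\rangle\ge0. \tag{1}$$

Put $J_i:=\{j:\alpha_{ij}>0\}$. This set is nonempty, since otherwise $D-c_i\subset D$ and $V=\emptyset$. For $y\in D$ and $t\ge0$, the identity $f_j(y-tc_i)=f_j(y)-t\alpha_{ij}$ gives

$$y-tc_i\in D\iff t\le\tau_i(y):=\min_{j\in J_i}\frac{f_j(y)}{\alpha_{ij}}. \tag{2}$$

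**Lemma 4.** *Under (H),*

$$V=\{y\in D:\tau_1(y)=\dots=\tau_k(y)=0\}. \tag{3}$$

*Proof.* Let $y\in D$. If some $\tau_i(y)>0$, then $y\notin\mathrm E(D,C)=V$ by (2). Conversely, if $y\notin V$, then $y-\sum_lt_lc_l\in D$ with all $t_l\ge0$ and some $t_i>0$. Adding $\sum_{l\ne i}t_lc_l\in C$ gives $y-t_ic_i\in D$, so $\tau_i(y)>0$. $\square$

## 3. The Structure of Solution Sets and Optimal Value Sets

The three theorems of this section give parts (i), (ii)–(iii), and (iv) of Theorem HK 1, in that order.

**Theorem 5.** *Suppose that $M$ is a finite union of G-polyhedra, $\mathrm{int}(C)\ne\emptyset$, and $D$ is convex. Then $S_w$ and $V_w$ are finite unions of G-polyhedra, and there are $u_1^*,\dots,u_q^*\in C^+$ of norm one such that*

$$V_w=\bigcup_{y^*\in C^+\setminus\{0\}}L_{y^*}(A)=\bigcup_{l=1}^qL_{u_l^*}(A). \tag{4}$$

*Proof.* The first equality is the standard separation argument. A nonzero $y^*\in C^+$ is positive on $\mathrm{int}(C)$, so $L_{y^*}(A)\subset V_w$. If $a\in V_w$, the open convex set $a-\mathrm{int}(C)$ misses the convex set $D$, because $C+\mathrm{int}(C)\subset\mathrm{int}(C)$. The Hahn–Banach theorem gives $y^*\in Y^*$ with

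$$\langle y^*,a-c\rangle<\langle y^*,y\rangle\qquad\text{for all }c\in\mathrm{int}(C),\ y\in D.$$

Taking $y=a$ shows that $y^*$ is positive on $\mathrm{int}(C)$, so $y^*\in C^+\setminus\{0\}$. Letting $c\to0$ gives $a\in L_{y^*}(A)$.

By Corollary 2, $A$ is described by inequalities involving finitely many affine functions. Partition $Y$ into cells according to the signs ($-$, $0$, or $+$) of these functions. There are finitely many cells, each is a G-polyhedron, and $A$ is a union of cells.

If $a$ and $b$ lie in the same cell, then so does $a+t(b-a)$ for all small $|t|$. Hence $a\in L_{y^*}(A)$ forces $\langle y^*,b-a\rangle=0$, and so $b\in L_{y^*}(A)$. Every $L_{y^*}(A)$ is thus a union of cells, and only finitely many such unions exist. After normalizing the functionals, we obtain (4) and the assertion on $V_w$. Corollary 2 gives the assertion on $S_w$. $\square$

The next proof is the linear form of the quantifier elimination argument used for polynomial problems in [14].

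**Theorem 6.** *Suppose that $M$ is a finite union of G-polyhedra and $C$ is polyhedral. If $\mathrm{int}(C)\ne\emptyset$, then $S_w$ and $V_w$ are finite unions of G-polyhedra. If $C$ is pointed, then $S$ and $V$ are finite unions of G-polyhedra.*

*Proof.* Finite unions of G-polyhedra are stable under finite intersections and complements. The set $\mathrm{int}(C)$ is a G-polyhedron, obtained by making the nonconstant inequalities of $C$ strict. For pointed $C$, the set $C\setminus\{0\}=C\setminus(-C)$ is a finite union of G-polyhedra. By the definitions,

$$V_w=A\setminus(A+\mathrm{int}(C)),\qquad V=A\setminus\big(A+(C\setminus\{0\})\big).$$

All assertions now follow from Corollary 2. $\square$

**Theorem 7.** *Suppose that $M$ is a finite union of polyhedra, $C$ is pointed and polyhedral, and $D$ is convex. Then $S=S_p$ and $V=V_p$ are finite unions of polyhedra, and $V=\bigcup_{l=1}^qL_{c_l^*}(A)$ for some $c_1^*,\dots,c_q^*\in C^{+1}$.*

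*Proof.* Strict positivity gives $V_p\subset V$, so we may assume that $V\ne\emptyset$. Then (H) holds. For $\sigma\in J_1\times\dots\times J_k$, put

$$c_\sigma^*:=\sum_{i=1}^ky_{\sigma_i}^*,\qquad D_\sigma:=\Big\{y\in D:\sum_{i=1}^kf_{\sigma_i}(y)=0\Big\}.$$

By (3), $V$ is the union of the polyhedra $D_\sigma$. By (1), $\langle c_\sigma^*,c_i\rangle\ge\alpha_{i\sigma_i}>0$ for every $i$, so $c_\sigma^*\in C^{+1}$. The function $\sum_if_{\sigma_i}$ has linear part $c_\sigma^*$ and is nonnegative on $D$. Since $D_\sigma\subset V\subset A\subset D$, every nonempty $D_\sigma$ equals $L_{c_\sigma^*}(A)$. This proves the assertions on $V$ and gives $S=S_p$. Corollary 2 shows that $S$ is a finite union of polyhedra. $\square$

## 4. Connectedness of Pareto Solution Sets and Pareto Optimal Value Sets

Call a continuous path on $[0,1]$ *polygonal* if it is affine on each interval of some finite partition. Under (H), define

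$$r_i(y):=y-\tau_i(y)c_i\quad(y\in D),\qquad r:=r_k\circ\dots\circ r_1.$$

Each $r_i$ maps $D$ continuously into $D$ by (2), and hence so does $r$. If $k=0$, then $r$ is the identity.

**Lemma 8.** *Under (H), the map $r$ sends $D$ into $V$, fixes every point of $V$, and carries polygonal paths to polygonal paths.*

*Proof.* After the step $r_i$, we have $f_j=0$ for an index $j\in J_i$ attaining the minimum in (2). Later steps cannot increase $f_j$, by (1). They cannot make it negative either, because they stay in $D$. Hence $\tau_i(r(y))=0$ for every $i$, and $r(y)\in V$ by (3). Also by (3), each $r_i$ fixes every point of $V$.

If $\gamma$ is a polygonal path in $D$, then $\tau_i\circ\gamma$ is a minimum of finitely many continuous piecewise affine functions. It is therefore continuous and piecewise affine, so $r_i\circ\gamma$ is polygonal. Apply this for $i=1,\dots,k$ in turn. $\square$

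We can now prove the main theorem, which contains Theorem HK 2.

**Theorem 9.** *Suppose that $\Gamma$ is convex, $M$ is a finite union of polyhedra, $C$ is pointed and polyhedral, and $F$ is $C$-convex. Then any two points of $V$ are joined by a polygonal path in $V$, and any two points of $S$ are joined by a polygonal path in $S$.*

*Proof.* We may assume that $V\ne\emptyset$. The set $D$ is the projection of the convex set $\mathrm{epi}_C(F)\cap(\Gamma\times Y)$, so (H) holds. For $v,v'\in V$, Lemma 8 shows that

$$t\longmapsto r\big((1-t)v+tv'\big) \tag{5}$$

is a polygonal path in $V$ from $v$ to $v'$.

Given $x,x'\in S$, choose $v\in F(x)\cap V$ and $v'\in F(x')\cap V$. Let $v=v_0,\dots,v_n=v'$, with $n\ge1$, be successive vertices of (5). Choose $x_l\in\Gamma$ with $v_l\in F(x_l)$, taking $x_0=x$ and $x_n=x'$. For $1\le l\le n$ and $t\in[0,1]$, put

$$u:=(1-t)x_{l-1}+tx_l\in\Gamma,\qquad w:=(1-t)v_{l-1}+tv_l\in V.$$

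By $C$-convexity, some $z\in F(u)\subset A$ satisfies $z\le_Cw$. Since $w\in V$, we get $z=w$, and hence $u\in S$. Thus the polygonal path through $x_0,\dots,x_n$ lies in $S$. $\square$

The following consequence includes [4, Corollary 21].

**Corollary 10.** *Let $C$ be pointed and polyhedral, and let $B\subset Y$ be a finite union of polyhedra with $B+C$ convex. Then $\mathrm E(B,C)$ is pathwise connected, and it is contractible if nonempty.*

*Proof.* Take $X=\Gamma=\{0\}$ and $F(0)=B$ in Theorem 9. With $v'$ fixed, (5) is continuous in $(v,t)$ and contracts $V=\mathrm E(B,C)$ to $v'$. $\square$

*Remark 11.* We have added no assumption on dimension. As the proof of Lemma 3 shows, a pointed polyhedral cone already forces $\dim Y<\infty$, while $X$ remains arbitrary. For $C\neq\{0\}$ the cone then has a compact base, so Theorem HK 2 also falls under the connectedness theorem of [3], as quoted in [4]. That theorem allows nonpolyhedral cones with a weakly compact base, which the retraction above does not cover.
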